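# Causal Cross-Calibration and the Girth of the Training Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimate of a heterogeneous causal effect can be calibrated by passing de-biased pseudo-outcomes to an ordinary calibration algorithm. Under sample splitting, this reduction works for every calibrator that has an i.i.d. guarantee. In practice, one cross-fits the nuisances and pools all folds. We determine what pooling costs when the nuisance learner and the calibrator are both black boxes.

First, the reduction can fail: a valid calibrator can have constant error in a randomized trial with arbitrarily accurate nuisances. Randomly rounding each pseudo-outcome to one bit repairs it. The remaining cost depends on the directed graph that records which folds train which. If its shortest cycle has length $\gamma$ and the nuisance error in $L^p$ is $\varepsilon$, the worst-case cost has order $\varepsilon^{\min(\gamma,p/2)}$ for every $p\neq2\gamma$. For ordinary $K$-fold cross-fitting with $L^4$ error $\varepsilon$, the order is $\min(\varepsilon,\sqrt K\varepsilon^2)$. No bounded, unbiased randomization of the labels improves these rates. Our upper bounds require no stability or complexity assumption on the learners.

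## 1 Introduction

A model for a conditional average treatment effect (CATE) is calibrated if the average effect among individuals who receive a given prediction equals that prediction. Individual effects are never observed, so calibration is carried out on *pseudo-outcomes* built from estimated nuisance functions [18, 19].

Whitehouse, Jung, Syrgkanis, Wilder and Wu [19] show that this is a black-box reduction. If nuisances are learned on a separate sample, any calibrator keeps its i.i.d. guarantee, up to a bias that is second order in the nuisance error. With known propensities, the bias is zero. The procedure they recommend and use in experiments is a different one, *cross-calibration*. It builds each fold's pseudo-outcomes from nuisances trained on the other folds, then calls the calibrator once on the pooled sample. They leave this procedure unanalyzed.

To see the difficulty, take two similar patients in different folds of a balanced trial. Code their treatments as $s_1,s_2\in\{\pm1\}$, and suppose all outcomes are zero. If the outcome model trained on patient 2 predicts $-\varepsilon s_2/2$ for patient 1, and conversely, then both pseudo-outcomes equal $\varepsilon s_1s_2$. Each is unbiased given the other fold, yet the two always agree. A calibrator that finds a pattern in one fold will see it confirmed in the other.

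This raises our question: *how much can pooling mislead a black-box calibrator, and how does the answer depend on which folds train which?*

### 1.1 Our Contributions

We describe a cross-fitting scheme by its *training graph*, which has an edge $l\to k$ when fold $l$ is used to learn the nuisances of fold $k$. Its *girth* $\gamma$ is the length of its shortest directed cycle. Ordinary cross-fitting has girth two.

**Informal Theorem 1.** *Fix a training graph of girth $\gamma$, and randomly round each pseudo-outcome to one bit. Let $\varepsilon_p$ be the $L^p$ error of the pseudo-outcomes, where $p\ne2\gamma$. Every calibrator with a sub-Gaussian i.i.d. guarantee satisfies*
$$
\mathbb E\,\mathrm{Cal}(\hat\theta)\;\lesssim\;\underbrace{r_n+n^{-1/2}}_{\text{i.i.d. rate}}\;+\underbrace{\beta}_{\text{usual nuisance bias}}+\;\underbrace{\varepsilon_p^{\min(\gamma,\,p/2)}}_{\text{cost of pooling}},
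$$
*and the last term cannot be improved.*

In more detail:

1. In Section 3, we bound the Kullback–Leibler divergence between the pooled, rounded sample and an i.i.d. oracle sample. This gives the upper bound above. For ordinary cross-fitting, we also obtain the endpoint $p=4$, the sharp dependence on $K$, and a high-probability guarantee.
2. In Section 4, we prove matching lower bounds for every bounded, unbiased randomization of the labels. We also show that unmodified cross-calibration can have constant error. Any randomization that does not factor through one bit can have error of first order.

One consequence is a design rule. With five folds and rounded labels, training each fold on the other four costs $\varepsilon^2$. Training it on only the two preceding folds costs $\varepsilon^3$.

### 1.2 Related Work

**Causal calibration.** Van der Laan et al. [18] introduced cross-calibration for isotonic regression. They analyze sample splitting and an unpooled variant, and note that their isotonic analysis extends to cross-fitted nuisances. The closest work is [19], whose Theorem 3.5 treats arbitrary calibrators under sample splitting. We show that its analogue for their Algorithm 2 is false, and we give a sharp replacement.

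**Cross-fitting.** Existing analyses condition on one training set at a time [4]. This suffices for structured second stages such as linear smoothers [9] and fixed bins [6]. The general black-box reduction of Foster and Syrgkanis [5] uses sample splitting. Covariances between folds have been studied for scalar causal estimators [8, 20] and for cross-validation [12]. Sequential fitting avoids such dependence through a martingale structure [11], and corresponds to our acyclic graphs. We know of no earlier divergence bound for the entire pooled sample under arbitrary learners, and of no earlier connection to girth.

**Information theory.** Mean-preserving rounding is a standard reduction to binary data; see, for example, [1]. Transferring guarantees through a divergence bound is familiar from adaptive data analysis [16]. Our proofs extract a uniform component from a randomized label, as in [3]. They then use either a block form of the noise-versus-erasure comparison of Samorodnitsky [17] and Polyanskiy and Wu [14], or the second moment method [7]. Our lower bounds adapt the parity strategies of guessing games on directed graphs [15].

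## 2 Cross-Calibration of Causal Effects

We observe i.i.d. $Z_1,\dots,Z_n\sim P$ in a standard Borel space, and each $Z_i$ contains covariates $X_i$. As in [19, Section 3], we are given a pseudo-outcome map $\chi(g;z)$. The target effect is $\theta_0(x)=\mathbb E[\chi(g_0;Z)\mid X=x]$, where $g_0$ is the unknown true nuisance. We assume pseudo-outcomes are bounded, and scale them so that $|\chi(g;z)|\le1$ for all nuisances under consideration.

**Definition 2.1 (Calibration error).** For a law $Q$ of covariate/label pairs $(X,B)$ and a predictor $\theta$, let
$$\mathrm{Cal}(\theta;Q):=\big\|\theta(X)-\mathbb E_Q[B\mid\theta(X)]\big\|_{L^2(Q)}.$$
The causal calibration error $\mathrm{Cal}(\theta)$ is this quantity for any $Q$ with $X\sim P_X$ and $\mathbb E_Q[B\mid X]=\theta_0(X)$.

For the CATE, $Z=(X,A,Y)$, the nuisance $g=(\mu,\pi)$ consists of an outcome model and a propensity, and
$$
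\chi(g;z)=\mu(1,x)-\mu(0,x)+\Big(\frac a{\pi(x)}-\frac{1-a}{1-\pi(x)}\Big)\big(y-\mu(a,x)\big).\tag{1}
$$

We divide $[n]$ into $K\ge2$ consecutive folds $I_1,\dots,I_K$ of size $m=n/K$.

**Definition 2.2 (Training graph).** A training graph is a directed graph $G$ on $[K]$ without loops. Its girth $\gamma$ is the length of its shortest directed cycle, with $\gamma=\infty$ if $G$ is acyclic.

**Example 2.3.**

1. **Ordinary cross-fitting:** all edges are present, and $\gamma=2$.
2. **Cyclic fitting:** each fold is trained on its $d<K$ predecessors modulo $K$, and $\gamma=\lceil K/d\rceil$.
3. **Sequential fitting:** $l\to k$ exactly when $l<k$, and $\gamma=\infty$. The first fold has no training data.

**Definition 2.4 (Label channel).** A label channel is a Markov kernel $T$ from $[-1,1]$ to a bounded interval $[-M,M]$ such that $T(\cdot\mid u)$ has mean $u$. *Rounding* is the channel that outputs $\pm2$ with probabilities $\frac12\pm\frac u4$.

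> **Algorithm 1: Cross-Calibration on a Training Graph**
>
> **Input:** samples $Z_{1:n}$, graph $G$, channel $T$, nuisance learners $\mathcal A_1^{(k)}$, calibrator $\mathcal A_2$, initial predictor $\theta$.
>
> 1. For each $k$, learn $\hat g_k$ by running $\mathcal A_1^{(k)}$ on the folds $l$ with $l\to k$.
> 2. For each $k$ and $i\in I_k$, independently draw $B_i\sim T(\cdot\mid\chi(\hat g_k;Z_i))$.
> 3. Set $\hat{\mathcal D}:=(X_i,B_i)_{i=1}^n$.
>
> **Output:** $\hat\theta\gets\mathcal A_2(\theta,\hat{\mathcal D})$.

The complete graph, the identity channel and a common learner give Algorithm 2 of [19]. All algorithms may be randomized, and "the data" below includes the learners' random seeds.

Holding $\hat g_k$ fixed, define the pseudo-outcome error and its conditional bias by
$$e_k(z):=\chi(\hat g_k;z)-\chi(g_0;z),\qquad b_k(x):=\mathbb E[e_k(Z)\mid X=x].$$
With norms taken under $P$, we summarize these by
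$$\varepsilon_p^p:=\frac1K\sum_k\mathbb E\|e_k\|_p^p,\qquad\beta^2:=\frac1K\sum_k\mathbb E\|b_k\|_2^2.$$
The bias $\beta$ is the quantity that universal orthogonality controls in [19]. For the CATE with bounded outcomes and propensities bounded away from 0 and 1, $|b_k|$ is at most a constant times the *product* of the two nuisance errors. In contrast, $|e_k|$ is at most a constant times their *sum*.

## 3 Calibration with Rounded Labels

In this section $T$ is rounding. Let $Q_0$ be the law of $(X,B)$ when $B$ is the rounded version of $\chi(g_0;Z)$. Then $\mathrm{Cal}(\cdot\,;Q_0)=\mathrm{Cal}(\cdot)$. We define the *leakage* as
$$\mathsf L:=\mathrm{KL}\big(\mathrm{Law}(\hat{\mathcal D})\,\big\|\,Q_0^{\otimes n}\big).$$

### 3.1 A General Bound on Leakage

Our main result holds for completely arbitrary nuisance learners.

**Theorem 3.1.** *Let $G$ have girth $\gamma<\infty$, and let $1\le p<\infty$ with $p\ne2\gamma$. There is a constant $C$, depending only on $K$ and $p$, such that*
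$$\mathsf L\le n\beta^2+Cn\,\varepsilon_p^{\min(2\gamma,\,p)}.$$
*For $p=2\gamma$, the bound holds with the second term multiplied by $\log^{4\gamma+1}(4/\varepsilon_p)$. If $G$ is acyclic, then $\mathsf L\le n\beta^2/3$.*

The exponent has a simple explanation. Rounding passes a fold's errors through noise with correlation of order $\varepsilon$. This reveals no more than disclosing them all with probability of order $\varepsilon^2$. Orthogonality makes the disclosed signs exactly independent unless the disclosed folds contain a cycle, which has probability of order $\varepsilon^{2\gamma}$. The proof in Appendix A runs this argument at all scales simultaneously, because a learner may use the other folds to decide where its errors are large.

A separate argument gives the endpoint for girth two, with explicit constants.

**Theorem 3.2.** *For every training graph,*
$$\mathsf L\le n\min\Big\{\tfrac13\varepsilon_2^2,\ \tfrac12\beta^2+\tfrac54K\varepsilon_4^4\Big\}.$$

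By Pinsker's inequality, ordinary cross-fitting with fixed $K$ produces a rounded sample within $o(1)$ total variation of $Q_0^{\otimes n}$ when $\beta=o(n^{-1/2})$ and $\varepsilon_4=o(n^{-1/4})$. On a graph of girth $\gamma$, the second condition can be replaced by $\varepsilon_p=o(n^{-1/(2\gamma)})$ for some $p>2\gamma$.

### 3.2 Convergence of the Algorithm

We use the following form of the i.i.d. guarantee.

**Assumption 1.** There are $r_n\ge0$ and $\sigma>0$ such that, on $n$ i.i.d. draws from $Q_0$, the output of $\mathcal A_2$ satisfies
$$\mathbb P\Big(\mathrm{Cal}(\hat\theta;Q_0)>r_n+\sigma\sqrt{\log(1/\delta)/n}\Big)\le\delta\qquad\text{for all }\delta\in(0,1).$$

The histogram binning guarantee quoted in [19] has this form.

**Theorem 3.3.** *Under Assumption 1, Algorithm 1 with rounding satisfies the following.*

*(a) For every training graph, $\mathbb E\,\mathrm{Cal}(\hat\theta)\le r_n+\sigma\sqrt{2(\mathsf L+1)/n}$. Hence*
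$$\mathbb E\,\mathrm{Cal}(\hat\theta)\le r_n+2\sigma\Big(n^{-1/2}+\beta+\min\{\varepsilon_2,\sqrt K\varepsilon_4^2\}\Big).$$
*If $\gamma<\infty$ and $p\ne2\gamma$, then also*
$$\mathbb E\,\mathrm{Cal}(\hat\theta)\le r_n+2\sigma\Big(n^{-1/2}+\beta+C_{K,p}\,\varepsilon_p^{\min(\gamma,\,p/2)}\Big).$$

*(b) Suppose that, with probability at least $1-\delta_1$, every fold has $\|b_k\|_2\le\bar\beta$ and $\|e_k\|_4\le\bar\varepsilon$. Then, with probability at least $1-\delta_1-2\delta$,*
$$\mathrm{Cal}(\hat\theta)\le r_n+\sigma\Big(\bar\beta+\tfrac32\sqrt K\,\bar\varepsilon^2+5K\sqrt{\log(1/\delta)/n}\Big).$$

We prove this in Appendix B. The proof uses nothing about the error criterion, so it also transfers sub-Gaussian "do no harm" guarantees. Without a tail assumption, a guarantee that fails with probability $\delta$ on i.i.d. data fails with probability at most $\delta+\sqrt{\mathsf L/2}$ on $\hat{\mathcal D}$.

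**Remark 3.4 (Added variance).** Rounding increases the label variance, but a crude pilot estimate makes the increase small. Suppose a fixed function $\tilde\chi$ with values in $[-1,1]$ is uniformly within $\lambda/2$ of $\chi(g_0;\cdot)$, where $\lambda\le1/2$. Draw $D\sim\mathrm{Bern}(\lambda)$. If $D=0$, release $\tilde\chi(Z)/(1-\lambda)$. If $D=1$, clip $(\chi(\hat g_k;Z)-\tilde\chi(Z))/\lambda$ to $[-1,1]$ and release its rounding.

This label is within $O(\lambda)$ of $\chi(g_0;Z)$ in mean square, and its oracle version has conditional mean $\theta_0$. To analyze it, apply our theorems with covariate $(X,D,Z\text{ if }D=0)$ and with $D$ times the clipped quantity as pseudo-outcome. Clipping is active only when $|e_k|>\lambda/2$. The new $L^p$ error is therefore at most $\varepsilon_p/\lambda$, and the new bias is $O_{\lambda,p}(\beta+\varepsilon_p^{p/2})$. So the finite-girth rates persist, with constants depending on $\lambda$.

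## 4 Lower Bounds for Arbitrary Label Channels

Our lower bounds use calibrators that learn bins on one part of the sample and average labels on another, in the manner of scaling-binning [10].

**Definition 4.1 (Holdout calibrator).** A holdout calibrator uses some folds to compute a possibly random function $h:\mathcal X\to\{-1,0,1\}$. On each level set of $h$, it predicts the mean label among $n'$ holdout points from other folds. It predicts zero on a level set with no such points.

**Lemma 4.2.** *On i.i.d. data from any $Q$ with labels in $[-M,M]$, a holdout calibrator has $\mathrm{Cal}(\hat\theta;Q)\le10M\sqrt{\log(9/\delta)/n'}$ with probability at least $1-\delta$.*

Thus Assumption 1 holds with $r_n=O(M/\sqrt{n'})$ and $\sigma=10M\sqrt{n/n'}$.

Below, an *instance* consists of a balanced randomized trial with constant CATE, the pseudo-outcome (1), nuisance learners, and a holdout calibrator with $n'\ge m$. In every instance, one of the two nuisances is exact. Hence $\beta=0$, and for fixed $K$ the sample splitting guarantee of [19] is $O(n^{-1/2})$.

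**Theorem 4.3.** *Fix any label channel and $\varepsilon\in(0,1]$.*

*(a) Let $G$ have girth $\gamma<\infty$, let $p\ge1$, and suppose $\varepsilon^{\min(\gamma,p/2)}\ge m^{-1/2}$. There is an instance with $\varepsilon_p\le\varepsilon$ and*
$$\mathbb E\,\mathrm{Cal}(\hat\theta)\ge c_{\gamma,M}\,\varepsilon^{\min(\gamma,\,p/2)}.$$

*(b) Let $G$ be complete. There is an instance with a common learner, $n'\ge n/2$ and $\max_k\|e_k\|_\infty\le\varepsilon$ such that*
$$\mathbb E\,\mathrm{Cal}(\hat\theta)\ge c_M\min\{\varepsilon,\sqrt K\varepsilon^2\}.$$

*The constants are positive and depend only on their subscripts.*

Both pooling terms in Theorem 3.3(a) are therefore sharp. In particular, no label channel makes the black-box reduction doubly robust on a graph with a cycle.

Our last result shows why the labels must be reduced to one bit. Call $T$ a *one-bit channel* if
$$T(\cdot\mid u)=\tfrac{1+u}2T(\cdot\mid1)+\tfrac{1-u}2T(\cdot\mid-1)\qquad\text{for all }u.$$
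Such a channel sees $u$ only through a single random sign with mean $u$. Rounding is an example.

**Theorem 4.4.** *Let $G$ have at least one edge, and let $\varepsilon\in(0,1/2]$. For every $m$, there are instances with $\max_k\|e_k\|_\infty\le\varepsilon$ such that:*

*(a) if $T$ is the identity, then $\mathbb E\,\mathrm{Cal}(\hat\theta)\ge1/8$, although the propensity is known;*

*(b) if $T$ is not a one-bit channel, then $\mathbb E\,\mathrm{Cal}(\hat\theta)\ge c_T\,\varepsilon$, where $c_T>0$ depends only on $T$.*

*When $G$ is complete, the instances use a common learner.*

Part (a) applies directly to Algorithm 2 of [19]. We prove the results of this section in Appendix C.

## 5 Conclusion

Pooling cross-fitted pseudo-outcomes does not in general preserve a calibrator's guarantee. Rounding restores the guarantee, at a cost whose exponent is set by the girth of the training graph and the norm in which nuisances are accurate.

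Our lower bounds use adversarial learners and calibrators. They do not imply that isotonic or linear cross-calibration fails, and structured calibrators can admit better fold-by-fold analyses. Two questions remain open. One is whether the logarithm at $p=2\gamma$ is needed when $\gamma\ge3$. The other is whether a girth bound holds for the conditionally orthogonal losses of [19], whose reduction does not use scalar pseudo-outcomes.

## References

[1] S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.

[2] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.

[3] B. Balle, J. Bell, A. Gascón and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

[4] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, 2018.

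[5] D. Foster and V. Syrgkanis. Orthogonal statistical learning. *Ann. Statist.*, 2023.

[6] K. Hanada and F. Futami. Noisy-label calibration with multiple unreliable labels. arXiv:2610.19543.

[7] Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[8] K. Jiang, R. Mukherjee, S. Sen and P. Sur. A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. *Ann. Statist.*, 2025.

[9] E. Kennedy. Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.*, 2023.

[10] A. Kumar, P. Liang and T. Ma. Verified uncertainty calibration. *NeurIPS*, 2019.

[11] A. Luedtke and M. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.*, 2016.

[12] I. Nachum, R. Urbanke and T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

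[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.

[15] S. Riis. Information flows, graphs and their guessing numbers. *Electron. J. Combin.*, 2007.

[16] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[17] A. Samorodnitsky. On the entropy of a noisy function. arXiv:1508.01464.

[18] L. van der Laan, E. Ulloa-Pérez, M. Carone and A. Luedtke. Causal isotonic calibration for heterogeneous treatment effects. arXiv:2302.14011.

[19] J. Whitehouse, C. Jung, V. Syrgkanis, B. Wilder and Z. S. Wu. Orthogonal causal calibration. arXiv:2406.01933.

[20] M. Wu, C. Miles and J. Antonelli. Accounting for nuisance parameter uncertainty in two-stage, doubly robust, and double machine learning estimation. arXiv:2612.39181.

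## Appendix A: Leakage Bound Proofs

For $i\in I_k$, we abbreviate $\chi_i=\chi(\hat g_k;Z_i)$, $\chi_i^0=\chi(g_0;Z_i)$ and $\Delta_i=\chi_i-\chi_i^0=e_k(Z_i)$. Let $\mathrm{Rad}(\alpha)$ be the law of a sign with mean $\alpha$. Given the data, the rounded labels are $B_i=2U_i$, with independent $U_i\sim\mathrm{Rad}(\chi_i/2)$. Since KL divergence is at most chi-squared divergence,
$$\mathrm{KL}\big(\mathrm{Rad}(\alpha)\,\|\,\mathrm{Rad}(\alpha_0)\big)\le\frac{(\alpha-\alpha_0)^2}{1-\alpha_0^2}.\tag{2}$$

### A.1 General Training Graphs

For a random sign vector $S$, let $\mathsf D(S)$ be the KL divergence of its law from the uniform law. Applying *$\rho$-noise* means multiplying each coordinate by an independent $\mathrm{Rad}(\rho)$ sign. We use the classical strong data processing inequality on the cube [2, 17]: in every dimension, if $U$ is obtained from $S$ by $\rho$-noise, then $\mathsf D(U)\le\rho^2\mathsf D(S)$.

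The following lemma is a block version of the erasure comparison in [14, 17].

**Lemma A.1.** *Partition a random sign vector $S$ into blocks, and obtain $U$ by applying $\rho_l$-noise to block $l$. Let $F$ contain each block $l$ independently with probability $\rho_l^2$. Then $\mathsf D(U)\le\mathbb E_F\,\mathsf D(S_F)$, where $S_F$ is the restriction of $S$ to the blocks in $F$.*

*Proof.* Let $V$ be a sign vector such that the noise on block $l$ is independent of $(V,S_l)$. Apply the strong data processing inequality conditionally on $V$. By the chain rule,
$$\mathsf D(V,U_l)\le\mathsf D(V)+\rho_l^2\big(\mathsf D(V,S_l)-\mathsf D(V)\big)=(1-\rho_l^2)\mathsf D(V)+\rho_l^2\,\mathsf D(V,S_l).$$
Applying this to each block in turn proves the claim. ∎

*Proof of Theorem 3.1.* Suppose first that $G$ is acyclic, and order the folds topologically. Given the seeds and the observations and labels of earlier folds, the pairs in fold $k$ are i.i.d. with $X\sim P_X$ and $U\mid X\sim\mathrm{Rad}((\theta_0+b_k)(X)/2)$. The chain rule, convexity of KL and (2) give $\mathsf L\le n\beta^2/3$.

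Now let $\gamma<\infty$ and write $\varepsilon=\varepsilon_p\le2$. We may assume $\varepsilon>0$. Constants $C$ depend only on $K$ and $p$.

**Step 1: Symmetrizing the errors.** For $i\in I_k$, draw a fresh $\tilde Z_i\sim P(\cdot\mid X_i)$ and put $\xi_i=e_k(Z_i)-e_k(\tilde Z_i)$. Then $|\xi_i|\le4$, and Markov's inequality gives
$$\frac1n\sum_i\mathbb P(|\xi_i|>t)\le(2\varepsilon/t)^p.\tag{3}$$

Let $t_j=2^{-j}/32$, and let $J\ge0$ be the least integer with $t_J\le\varepsilon$. Note that $t_J\ge\varepsilon/64$. Partition $[0,t_0]$ into the bands $\mathcal B_j=(t_{j+1},t_j]$ for $j<J$ and $\mathcal B_J=[0,t_J]$. Define
$$\xi_{ij}=\xi_i\mathbf 1\{|\xi_i|\in\mathcal B_j\},\qquad d_i=\sum_{j=0}^J\mathbb E[\xi_{ij}\mid\text{data}],\qquad R_i=\Delta_i-d_i.$$
We have $|d_i|\le1/32$ and
$$R_i=b_k(X_i)+\mathbb E\big[\xi_i\mathbf 1\{|\xi_i|>t_0\}\mid\text{data}\big].$$
By symmetry, the second term has mean zero given $(X_i,\hat g_k)$, so it is orthogonal to the first. Thus (3) gives
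$$\sum_i\mathbb ER_i^2\le n\beta^2+Cn\varepsilon^p.\tag{4}$$

**Step 2: Representing the labels.** For $0\le j\le J$, set
$$w_j=1+\min(j,J-j),\qquad\lambda_j=\frac1{16w_j^2},\qquad\rho_j=\frac{t_j}{2\lambda_j}=8w_j^2t_j.$$
Then $\lambda_*:=1-\sum_j\lambda_j\ge3/4$ and $\rho_j\le(1+j)^22^{-j}/4<1$.

Independently of the data, draw i.i.d. types $D_i\in\{*,0,\dots,J\}$ with probabilities $\lambda_*,\lambda_0,\dots,\lambda_J$. Generate signs as follows.

- If $D_i=*$, draw $U_i\sim\mathrm{Rad}((\chi_i^0+R_i)/(2\lambda_*))$. This is well defined, since $|\chi_i^0+R_i|=|\chi_i-d_i|\le33/32$.
- If $D_i=j$, draw $S_i\sim\mathrm{Rad}(\xi_{ij}/t_j)$ and obtain $U_i$ from $S_i$ by $\rho_j$-noise.

Given the data, the $U_i$ are independent with means $(\chi_i-d_i)/2+d_i/2=\chi_i/2$. So they have the law produced by Algorithm 1.

The oracle sample has a similar representation: draw $U_i\sim\mathrm{Rad}(\chi_i^0/(2\lambda_*))$ if $D_i=*$, and draw a fair sign otherwise.

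Let $W$ consist of the seeds, all pairs $(X_i,D_i)$, and the observations $Z_i$ with $D_i=*$. It has the same law in both constructions. Let $\mathcal N=\{i:D_i\ne*\}$. We apply data processing and then the chain rule, revealing $W$, then $U_{\mathcal N}$, then the remaining signs. For the last stage, convexity lets us condition on all the data and use (2) with $|\alpha_0|\le2/3$. This yields
$$\mathsf L\le\mathbb E_W\,\mathsf D(U_{\mathcal N}\mid W)+\sum_i\mathbb ER_i^2.\tag{5}$$

**Step 3: Fewer than $\gamma$ folds carry no dependence.** We claim that, given $W$, the signs $S_i$ with $i\in\mathcal N$ in any set $\mathcal K$ of at most $\gamma-1$ folds are independent and fair.

The subgraph induced on $\mathcal K$ is acyclic, so some $k\in\mathcal K$ trains no fold of $\mathcal K$. Condition on $W$ and on all observations and auxiliary randomness outside fold $k$. This fixes $\hat g_k$ and the signs of the other folds of $\mathcal K$. The pairs $(Z_i,\tilde Z_i)$ for $i\in I_k\cap\mathcal N$ remain independent, and each pair is exchangeable. Swapping a pair negates $\xi_{ij}$, so the corresponding $S_i$ are conditionally independent and fair. The claim follows by induction on $|\mathcal K|$.

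**Step 4: Revealing random blocks.** Given $W$, apply Lemma A.1 to the blocks
$$(k,j):=\{i\in I_k:D_i=j\}.$$
Block $(k,j)$ belongs to $F$ with probability $\rho_j^2$. Call $(k,j)\in F$ *critical* if at least $\gamma-1$ other folds $l$ each have a block $(l,j')\in F$ with $j'\ge j$.

The non-critical blocks of $F$ lie in at most $\gamma-1$ folds. Indeed, among any $\gamma$ blocks of $F$ from distinct folds, one with the smallest $j$ is critical. By Step 3, the signs in the non-critical blocks are uniform given $W$. Reveal these first. The chain rule, convexity and (2) then give, for each fixed $F$,
$$
\mathbb E_W\,\mathsf D(S_F\mid W)\le\sum_{(k,j)\text{ critical}}\ \sum_{i\in I_k}\mathbb E\big[(\xi_{ij}/t_j)^2\big]\le\sum_{(k,j)\text{ critical}}\ \sum_{i\in I_k}\mathbb P(|\xi_i|\in\mathcal B_j).
$$

Since $w_{j+a}\le(1+a)w_j$, we have $\sum_{j'\ge j}\rho_{j'}^2\le\rho_j^2\sum_{a\ge0}(1+a)^44^{-a}$. A union bound therefore gives
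$$\mathbb P_F\big((k,j)\text{ is in }F\text{ and critical}\big)\le\rho_j^2\Big(K\sum_{j'\ge j}\rho_{j'}^2\Big)^{\gamma-1}\le Cw_j^{4\gamma}t_j^{2\gamma}.$$
Also, $\sum_{i=1}^n\mathbb P(|\xi_i|\in\mathcal B_j)\le n(4\varepsilon/t_j)^p$. This follows from (3) if $j<J$, and from $t_J\le\varepsilon$ if $j=J$. Combining these bounds,
$$\mathbb E_W\,\mathsf D(U_{\mathcal N}\mid W)\le Cn\varepsilon^p\sum_{j=0}^Jw_j^{4\gamma}t_j^{2\gamma-p}.$$

It remains to bound the sum.

- If $p<2\gamma$, then $w_j\le1+j$ shows that it is at most $C$.
- If $p>2\gamma$, then $w_j\le1+J-j$ shows that it is at most $Ct_J^{2\gamma-p}\le C\varepsilon^{2\gamma-p}$.
- If $p=2\gamma$, it is at most $(J+1)^{4\gamma+1}\le C\log^{4\gamma+1}(4/\varepsilon)$.

Together with (4), (5) and $\varepsilon\le2$, this proves the theorem. ∎

### A.2 Ordinary Cross-Fitting

We prove a change of measure inequality that also yields tail bounds. Define
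$$\Lambda_k:=m\Big(\tfrac14\|b_k\|_2^2+\tfrac K8\|e_k\|_4^4\Big),\qquad\Lambda:=\sum_k\Lambda_k+\frac K2\sum_i\Delta_i^4.$$

**Lemma A.2.** *Let $\mathcal D^0\sim Q_0^{\otimes n}$. For every training graph and every bounded $f\ge0$,*
$$\mathbb E\big[e^{-\Lambda}f(\hat{\mathcal D})\big]\le\big(\mathbb E f(\mathcal D^0)^2\big)^{1/2}.$$

*Proof.* Draw i.i.d. $D_i\sim\mathrm{Bern}(1/2)$. Let $U_i\sim\mathrm{Rad}(\chi_i^0)$ if $D_i=0$, and let $U_i$ be fair if $D_i=1$. We may take $\mathcal D^0=(X_i,2U_i)_{i\le n}$. For $u=\pm1$,
$$\mathbb E\big[\mathbf 1\{U_i=u\}(1+D_iU_i\Delta_i)\mid\text{data}\big]=\tfrac12+\tfrac14u\chi_i.$$
Let $W$ consist of the seeds, all $(X_i,D_i)$, and the $Z_i$ with $D_i=0$. The last display implies
$$\mathbb E[e^{-\Lambda}f(\hat{\mathcal D})]=\mathbb E[f(\mathcal D^0)\Phi],\qquad\Phi:=\mathbb E\Big[e^{-\Lambda}\prod_i(1+D_iU_i\Delta_i)\,\Big|\,W,U\Big].$$
By Cauchy–Schwarz, it suffices to prove $\mathbb E\Phi^2\le1$.

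Given $W$, the data are independent of $U$. Draw a second, conditionally independent copy of the data given $W$, and mark its quantities with primes. Averaging over the fair signs gives
$$\mathbb E\Phi^2=\mathbb E\Big[e^{-\Lambda-\Lambda'}\prod_i(1+y_i)\Big],\qquad y_i:=D_i\Delta_i\Delta_i'.\tag{6}$$

The triples $(D_i,Z_i,Z_i')$ are i.i.d. Condition on the seeds and the triples outside fold $k$. The variables $y_i$ for $i\in I_k$ are then i.i.d., with
$$\mathbb Ey_i=\tfrac12\int b_kb_k'\,dP_X\le\tfrac14\big(\|b_k\|_2^2+\|b_k'\|_2^2\big),\qquad\mathbb Ey_i^2\le\tfrac14\big(\|e_k\|_4^4+\|e_k'\|_4^4\big).$$
Put
$$\Gamma_k=\sum_{i\in I_k}\Big(y_i-\frac K2y_i^2\Big)-\Lambda_k-\Lambda_k'.$$
The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. Applying it with $x=Ky_i$ gives $\mathbb Ee^{K\Gamma_k}\le1$. By convexity,
$$\mathbb Ee^{\sum_k\Gamma_k}\le\frac1K\sum_k\mathbb Ee^{K\Gamma_k}\le1.$$

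Finally, $|1+y|=\sqrt{1+2y+y^2}\le e^{y+y^2/2}$, and $\frac{K+1}2y_i^2\le\frac K2(\Delta_i^4+\Delta_i'^4)$. So the integrand in (6) is at most $e^{\sum_k\Gamma_k}$, which finishes the proof. ∎

*Proof of Theorem 3.2.* Conditioning on all the data and using (2) gives $\mathsf L\le\frac13\sum_i\mathbb E\Delta_i^2=n\varepsilon_2^2/3$.

For the other bound, let $\varphi$ be the density of $\mathrm{Law}(\hat{\mathcal D})$ with respect to $Q_0^{\otimes n}$. It lies between $3^{-n}$ and $3^n$. Apply Lemma A.2 with $f=\sqrt\varphi$. Jensen's inequality gives $\mathsf L/2-\mathbb E\Lambda\le0$. The claim follows because $2\mathbb E\Lambda=\frac n2\beta^2+\frac54Kn\varepsilon_4^4$. ∎

## Appendix B: Algorithm Convergence Proofs

*Proof of Theorem 3.3.* (a) Put $V=n(\mathrm{Cal}(\hat\theta)-r_n)_+^2/\sigma^2$. On the oracle sample, Assumption 1 gives $\mathbb P(V>t)\le e^{-t}$, so $\mathbb Ee^{V/2}\le2$. Adjoining the calibrator's independent randomness does not change the KL divergence. The Donsker–Varadhan inequality therefore gives $\mathbb EV/2\le\mathsf L+\log2$ on $\hat{\mathcal D}$. Jensen's inequality proves the first bound. The other two follow from Theorems 3.2 and 3.1.

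(b) Let $V_k=\mathbf 1\{\|e_k\|_4\le\bar\varepsilon\}\sum_{i\in I_k}\Delta_i^4/16$. Condition on $\hat g_k$ and use $e^x\le1+2x$ on $[0,1]$ to get $\mathbb Ee^{V_k}\le e^{m\bar\varepsilon^4/8}$. By convexity, the same bound holds for the average of the $V_k$.

By Markov's inequality, with probability at least $1-\delta_1-\delta$, the assumed nuisance bounds hold and $\sum_i\Delta_i^4\le2n\bar\varepsilon^4+16K\log(1/\delta)$. On this event,
$$2\Lambda\le t:=\tfrac n2\bar\beta^2+\tfrac94Kn\bar\varepsilon^4+16K^2\log(1/\delta).$$

Let $f(\mathcal D)$ be the probability that the calibrator, on input $\mathcal D$, has error exceeding
$$r_n+\sigma\sqrt{(t+2\log(1/\delta))/n}.$$
Assumption 1 gives $\mathbb Ef(\mathcal D^0)^2\le\delta^2e^{-t}$. Lemma A.2 then gives $\mathbb E[f(\hat{\mathcal D})\mathbf 1\{2\Lambda\le t\}]\le\delta$. A union bound and subadditivity of the square root finish the proof. ∎

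## Appendix C: Lower Bound Proofs

*Proof of Lemma 4.2.* Condition on $h$ and let $L=\log(9/\delta)$. By Jensen's inequality, $\mathrm{Cal}(\hat\theta;Q)^2$ is at most the sum, over the three bins, of the bin's mass times the squared error of its estimated mean.

A bin of mass $q\le8L/n'$ contributes at most $32M^2L/n'$. A heavier bin contains at least $n'q/2$ holdout points, except with probability $e^{-L}$, by the Chernoff bound. By Hoeffding's inequality, it then contributes at most $4M^2L/n'$, except with probability $2e^{-L}$. Summing over the bins proves the claim. ∎

### C.1 A Common Construction

In every instance, $X$ is uniform on $[0,1]$ and independent of $O=(A,Y)$. The treatment sign $s=2A-1$ is fair, and the CATE is a constant $\tau$. We take $\theta(x)=x$, so every output is a post-processing of $\theta$.

Divide $[0,1]$ into $m$ equal *cells*. Let $r(x)$ equal $1$ on the left half of each cell and $-1$ on the right half, and write $r_i=r(X_i)$. A fold's *leader* in a cell is its first observation in that cell. A given fold has a leader in a given cell with probability
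$$q_m=1-(1-1/m)^m\ge1-e^{-1}.$$

We designate $a$ cells as active. For each active cell, the calibrator computes a sign $H$ and sets $h(x)=Hr(x)$ on that cell. It sets $h=0$ elsewhere. The sets $\{h=1\}$ and $\{h=-1\}$ then each have mass $a/(2m)$.

Let $N$ be the number of holdout points in active cells, and let
$$V=\sum_{j\text{ holdout}}h(X_j)(B_j-\tau).$$
Since the CATE is constant, $\mathrm{Cal}(\hat\theta)=\|\hat\theta-\tau\|_2$. One of the two bin means differs from $\tau$ by at least $|V|/N$. Thus, with the convention $0/0=0$,
$$\mathrm{Cal}(\hat\theta)\ge\sqrt{\frac a{2m}}\cdot\frac VN.\tag{7}$$
We describe each construction within a single cell.

### C.2 Proof of Theorem 4.3

Take $Y=0$ and $\hat\pi=1/2$, so that $\tau=0$. If $\hat\mu(0,x)=\hat\mu(1,x)=-f(x)/2$, then (1) equals $sf(x)$. Put $v_i=r_is_i$. Given the cells of all observations, the $v_i$ are independent fair signs. Let $v^{(k)}$ be the sign of fold $k$'s leader, or $1$ if there is no leader.

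**(a)** Relabel the folds so that $1\to2\to\dots\to\gamma\to1$ is a cycle, and put $v^{(0)}=v^{(\gamma)}$. Fix $t\in(0,1]$. On active cells, fold $k\le\gamma$ uses $f=tv^{(k-1)}$. In all other cases $f=0$. The leader $i_k$ of fold $k$ then has
$$r_{i_k}\chi_{i_k}=tv^{(k-1)}v^{(k)}.$$

Fold $\gamma$ is the holdout. If folds $1,\dots,\gamma-1$ all have leaders, the calibrator draws $H$ with mean $\prod_{k<\gamma}(r_{i_k}B_{i_k}/M)$. Otherwise $H$ is fair. In the first case, the product telescopes in expectation. For a holdout point $j$ in the cell,
$$\mathbb E[Hr_jB_j\mid\text{data}]=(t/M)^{\gamma-1}v^{(\gamma)}v^{(\gamma-1)}\cdot t\,v^{(\gamma-1)}v_j=t^\gamma M^{1-\gamma}v^{(\gamma)}v_j.$$
Given the cells, $v^{(\gamma)}v_j$ equals one if $j$ is the leader, and has mean zero otherwise. Hence
$$\mathbb E[V\mid\text{cells}]=t^\gamma M^{1-\gamma}N_0,$$
where $N_0$ counts the active cells that have leaders from all $\gamma$ folds.

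We have $N_0\le a$, $\mathbb EN_0=aq_m^\gamma$ and $\mathbb EN=a$. By Cauchy–Schwarz,
$$\mathbb E[N_0/N]\ge\frac{(\mathbb EN_0)^2}{\mathbb E[N_0N]}\ge q_m^{2\gamma}.$$
Using (7), we conclude that
$$\mathbb E\,\mathrm{Cal}(\hat\theta)\ge q_m^{2\gamma}M^{1-\gamma}\sqrt{\frac a{2m}}\;t^\gamma,\qquad\text{while}\qquad\varepsilon_p^p\le\frac am\,t^p.$$
If $p\ge2\gamma$, take $a=m$ and $t=\varepsilon$. If $p<2\gamma$, take $t=1$ and $a=\lfloor m\varepsilon^p\rfloor$. The hypothesis $m\varepsilon^p\ge1$ ensures that $a\ge m\varepsilon^p/2$.

**(b)** All cells are active, and fold $k$ uses $f=\varepsilon\prod_{l\ne k}v^{(l)}$. This is a single learner, which reads its training sample in consecutive blocks of length $m$. With $\Pi=\prod_lv^{(l)}$, every leader $i$ has $r_i\chi_i=\varepsilon\Pi$.

Let $J$ be the largest odd integer not exceeding $K/2$, so that $J\ge K/5$. For $k\le J$, the calibrator draws a sign $\zeta_k$ with mean $r_{i_k}B_{i_k}/M$, or a fair sign if fold $k$ has no leader. It takes $H$ to be the majority of these signs. The other $K-J$ folds form the holdout.

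Given the data, the signs $\Pi\zeta_k$ are independent. Each has mean $\varepsilon/M$ if fold $k$ has a leader, and mean zero otherwise. Thus the $\Pi\zeta_k$ are i.i.d. $\mathrm{Rad}(q_m\varepsilon/M)$ and are independent of the holdout observations. As in part (a), only holdout leaders contribute to $\mathbb EV$. Here $N=(K-J)m$, so
$$\mathbb E[V/N]=q_m\,\varepsilon\,\phi(q_m\varepsilon/M),$$
where $\phi(u)$ is the mean of the majority of $J$ independent $\mathrm{Rad}(u)$ signs.

Differentiating the binomial tail (the Margulis–Russo formula [13]) gives
$$\phi'(u)=J\binom{J-1}{(J-1)/2}2^{1-J}(1-u^2)^{(J-1)/2}.$$
This is nonnegative, and it is at least $c\sqrt J$ on $[0,J^{-1/2}]$ for an absolute constant $c>0$. Hence $\phi(u)\ge c\min(1,\sqrt Ju)$ on $[0,1]$, and (7) finishes the proof. ∎

### C.3 Proof of Theorem 4.4

The next lemma shows that a learner can exploit any change in the *law* of a label, even when its mean is unchanged.

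**Lemma C.1.** *Let $g^+$ and $g^-$ be nuisances that do not depend on $x$, and whose pseudo-outcomes $\chi^\pm(O)$ both have mean $\tau$. Let $Q^\pm$ be the resulting label laws under $T$. Suppose a sign-valued function $\omega$ satisfies $\mathbb E[\omega(O)(\chi^\pm(O)-\tau)]\ge\kappa>0$. If $G$ has an edge, there are learners that output $g^+$ or $g^-$ on each cell, and a holdout calibrator, such that*
$$\mathbb E\,\mathrm{Cal}(\hat\theta)\ge\tfrac14\kappa\,\mathrm{TV}(Q^+,Q^-).$$

*Proof.* Relabel the folds so that $1\to2$ is an edge, and make all cells active. Put $v_i=r_i\omega(O_i)$. These are i.i.d. fair signs, independent of all the $O_i$ and all cell memberships.

On each cell, a learner outputs $g^v$, where $v$ is the sign of the leader of its lowest-numbered training fold. It outputs $g^-$ if there is no such leader. On the complete graph, this is a single learner, which reads its first $m$ training points.

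Choose a sign-valued $\psi$ with $\int\psi\,d(Q^+-Q^-)=2\mathrm{TV}(Q^+,Q^-)$. The calibrator sets $H=\psi(B_i)$, where $i$ is the leader of fold 2. It draws a fair sign if there is none. Fold 1 is the holdout.

Condition on the cells. Suppose folds 1 and 2 have leaders $j$ and $i$. Then fold 2 uses $g^{v_j}$. Fold 1 uses $g^{v'}$, where $v'$ is independent of the signs of fold 1. Write $r_j=v_j\omega(O_j)$ and average over $O_i$, $O_j$ and the channel. This gives
$$
\mathbb E[Hr_j(B_j-\tau)]=\mathbb E\Big[v_j\int\psi\,dQ^{v_j}\Big]\cdot\mathbb E\big[\omega(O_j)(\chi^{v'}(O_j)-\tau)\big]\ge\kappa\,\mathrm{TV}(Q^+,Q^-).
$$
Any other holdout point $j'$ contributes zero in expectation, because its term has the factor $v_{j'}$, on which no other factor depends.

Thus $\mathbb E[V/N]\ge q_m^2\kappa\,\mathrm{TV}(Q^+,Q^-)$. Since $q_m^2/\sqrt2>1/4$, the lemma follows from (7). ∎

*Proof of Theorem 4.4.* Let $\zeta$ be a fair sign independent of $(X,A)$.

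**(a)** Take $Y=\zeta/4$, so that $\tau=0$. Let $g^-=g_0$, and let $g^+$ have $\pi=1/2$ and $\mu\equiv-\varepsilon/2$. Then
$$\chi^-=s\zeta/2,\qquad\chi^+=s\zeta/2+s\varepsilon.$$
These have mean zero and disjoint supports, so $\mathrm{TV}(Q^+,Q^-)=1$. Lemma C.1 with $\omega=s\zeta$ and $\kappa=1/2$ gives the bound $1/8$.

**(b)** Since $T$ is not a one-bit channel, there is a Borel set $E$ for which $t(u):=T(E\mid u)$ is not affine.

We first show that $t(u)+t(v)$, over distinct $u,v\in[-1,1]$, is not a function of $u+v$ alone. Suppose it were. Then, for each $\eta\in(0,1]$,
$$t(u+\eta)-t(u)=t(v+\eta)-t(v)$$
whenever $u,v\in[-1,1-\eta]$ and $|u-v|\ne\eta$. Comparing both sides with a third point removes the restriction $|u-v|\neq\eta$. Taking $v=u+\eta$ shows that $t$ is midpoint affine. A bounded midpoint affine function is affine, which is a contradiction.

Hence there are $\tau$ and $0<\alpha_0<\alpha_1\le1-|\tau|$ such that $F(\alpha):=t(\tau+\alpha)+t(\tau-\alpha)$ satisfies
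$$d:=|F(\alpha_1)-F(\alpha_0)|>0.$$
Divide $[\alpha_0,\alpha_1]$ into $\lceil1/\varepsilon\rceil$ equal intervals. One of them, say $[\alpha,\alpha']$, has $|F(\alpha')-F(\alpha)|\ge d\varepsilon/2$. Its length is at most $\varepsilon$.

Take $Y=A(\tau+\alpha\zeta/2)$ and $g^-=g_0$. Let $g^+$ use the true outcome model and the propensity $\alpha/(2\alpha')$. Then
$$\chi^-=\tau+\alpha A\zeta,\qquad\chi^+=\tau+\alpha'A\zeta.$$
Both have mean $\tau$ and lie in $[-1,1]$, and they differ by at most $\varepsilon$. Moreover,
$$\mathrm{TV}(Q^+,Q^-)\ge|Q^+(E)-Q^-(E)|=\tfrac14|F(\alpha')-F(\alpha)|\ge d\varepsilon/8.$$
Apply Lemma C.1 with $\omega=\zeta$ when $A=1$, $\omega=1$ when $A=0$, and $\kappa=\alpha_0/2$. This gives $\mathbb E\,\mathrm{Cal}(\hat\theta)\ge\alpha_0d\,\varepsilon/64$, and $\alpha_0$ and $d$ depend only on $T$. ∎
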